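# A short proof and a sign correction of the unstable root count for integral delay systems with interval kernels

Claude

*Autonomous unpublished manuscript*

*Abstract*— Taghavian (2020) gave a finite formula for the number of unstable characteristic roots of an integral delay system whose kernel lies between two splines. The formula assumes a frequency-domain exclusion condition, a trace condition at zero frequency and, implicitly, that the midpoint spline vanishes beyond the delay. Under these assumptions we give a short proof of the root count, using only the argument principle and elementary inequalities. A linear homotopy reduces the uncertain matrix problem to one known scalar function. For splines of even degree we obtain the original formula. For odd degree the original formula is false in general, as an example from that paper shows, and we prove it with a corrected sign.

## 1. Introduction

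Integral delay systems arise in several stability problems for control systems with delays (Melchor-Aguilar et al. (2010)). They are commonly studied through Lyapunov–Krasovskii functionals, both for known kernels (Ortiz et al. (2021)) and for uncertain ones (Morales-Sánchez & Melchor-Aguilar (2013)). Another approach is to count the characteristic roots in the right half plane. Counting formulas in the form of alternating sums are due to Stépán (1989) and Hassard (1997) for retarded equations, and Balogoun et al. (2024) extended them to scalar integral difference equations with a known kernel.

For uncertain matrix kernels with spline bounds, a finite count is given in Theorem 3 of Taghavian (2020). The proof there, which is the only one we know, encloses the eigenvalue loci in a band of rectangles and then counts the turns of the band. It relies on the generalized Nyquist criterion (Maciejowski (1989)), eigenvalue bounds for complex interval matrices (Hladík (2013)), an inclusion theorem for partitioned matrices (Zou & Jiang (2010)) and the Biernacki–Pidek–Ryll-Nardzewski inequality (Cerone & Dragomir (2010)).

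This paper proves the count without these four results. We deform the transformed kernel along a straight line to a scalar multiple of the identity. One quadratic form shows that no root crosses the imaginary axis during the deformation, so no eigenvalue locus has to be followed. The constants, the periodic extension of the crossing frequencies and the idea of adding half turns are taken from Taghavian (2020). Estimating eigenvalues through Hermitian parts goes back to Bendixson (1902) and Hirsch (1902), and quadratic forms (the numerical range) were used for robust stability by Owens (1984). Homotopy invariance of a root count is standard.

Two points in the original statement need attention. First, for odd spline degree its list of crossings contains each positive multiple of $\pi$ twice, which spoils the alternating sign. The printed formula is then false in general, and we prove the corrected one. For even degree no correction is needed. Second, its expression for the transformed midpoint kernel requires the midpoint spline to vanish beyond the delay. We state this assumption explicitly and show that it cannot be dropped.

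Section 2 sets out the problem and Section 3 contains the proof. Section 4 summarizes the resulting test, Section 5 gives the two counterexamples, and Section 6 concludes. Throughout, $j=\sqrt{-1}$, the star denotes conjugate transposition, $\rho\{\cdot\}$ is the spectral radius and $\|\cdot\|_F$ is the Frobenius norm. Moduli and inequalities of vectors and matrices are entrywise. Roots are counted with multiplicity.

## 2. Preliminaries

Consider the system

$$\xi(t)=\int_0^{\bar\tau}A(\tau)\xi(t-\tau)\,d\tau,\qquad \underline A(\tau)\le A(\tau)\le\bar A(\tau)\quad(0\le\tau\le\bar\tau), \tag{1}$$

where $A$ is a measurable real $n\times n$ kernel and $\bar\tau=Nh$. The bounds are splines of degree $n_0\ge0$:

$$\bar A=\sum_{k=0}^{N-1}\bar B_kp_k,\qquad \underline A=\sum_{k=0}^{N-1}\underline B_kp_k,\qquad p_k(\tau)=(\tau-kh)_+^{n_0}-(\tau-(k+1)h)_+^{n_0}.$$

Here $u_+^{n_0}$ equals $u^{n_0}$ for $u\ge0$ and $0$ for $u<0$. The characteristic equation is

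$$\Delta(s)=\det(I-M(s))=0,\qquad M(s)=\int_0^{\bar\tau}A(\tau)e^{-s\tau}d\tau. \tag{2}$$

The system is called stable if all roots of (2) lie in the open left half plane.

Put $m=n_0+1$ and $\hat A=(\bar A+\underline A)/2$. Let $C_k=\bar B_k+\underline B_k$, with $C_{-1}=C_N=0$, and let $D_k=C_k-C_{k-1}$ for $0\le k\le N$. Then $\sum_kD_k=0$ and $\hat A(\tau)=\frac12\sum_kD_k(\tau-kh)_+^{n_0}$.

**Assumption 1.** $\hat A(\tau)=0$ for $\tau>\bar\tau$.

This is automatic for $n_0=0$. It gives

$$\hat M(s):=\int_0^{\bar\tau}\hat A(\tau)e^{-s\tau}d\tau=\frac{n_0!}{2s^m}\sum_{k=0}^ND_ke^{-khs}, \tag{3}$$

which is equation (26) of Taghavian (2020). Conversely, (3) forces Assumption 1, because a nonzero polynomial tail of $\hat A$ would give the right side a pole at $s=0$.

Define

$$q(s)=\frac{\operatorname{tr}\hat M(s)}n,\qquad B(s)=\hat M(s)-q(s)I,\qquad \tilde M=\frac12\int_0^{\bar\tau}(\bar A-\underline A)\,d\tau,\qquad \rho=2\rho\{\tilde M+\tilde M^T\}.$$

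Thus $\rho$ is the spectral radius of the matrix $T=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]\otimes(\tilde M+\tilde M^T)$ of that paper. With $B=B(j\omega)$, set

$$\delta_R(\omega)=\rho+\sqrt{\tfrac{2n-1}n}\,\|B+B^*\|_F,\qquad \delta_I(\omega)=\rho+\sqrt{\tfrac{2n-1}n}\,\|B-B^*\|_F. \tag{4}$$

These are the side lengths in its equation (18). Indeed, writing $\hat M(j\omega)=U+jV$ with $U,V$ real, one has

$$\|B+B^*\|_F^2=\operatorname{tr}\big((U+U^T)^2-(V-V^T)^2\big)-4(\operatorname{tr}U)^2/n,$$

and interchanging $U$ and $V$ gives $\|B-B^*\|_F^2$.

Let $\tilde D=\max_kD_k-\min_kD_k$, taken entrywise, and let $\tilde d=(\max_k\operatorname{tr}D_k-\min_k\operatorname{tr}D_k)/(2n)$. For $\rho<2$, define $\bar\omega\ge0$ by

$$\bar\omega^m=\frac{n_0!(N+1)}{4-2\rho}\left(2\tilde d+\sqrt{\tfrac{2n-1}n\operatorname{tr}(\tilde D^2+\tilde D^T\tilde D)}\right). \tag{5}$$

**Assumption 2.** $\rho<2$, and for each $\omega\in[0,\bar\omega]$,

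$$|\operatorname{Re}q(j\omega)-1|>\delta_R(\omega)/2\qquad\text{or}\qquad|\operatorname{Im}q(j\omega)|>\delta_I(\omega)/2. \tag{6}$$

It remains to define the data of the counting formula. By (3),

$$P(x):=x^mq(jx/h)=\frac{n_0!\,h^m}{2n\,j^m}\sum_{k=0}^N\operatorname{tr}(D_k)e^{-jkx} \tag{7}$$

is a trigonometric polynomial. Let $x_1<\dots<x_\alpha$ be the zeros of odd order of $y=\operatorname{Im}P$ in $[0,\pi]$, with $\alpha=0$ if $y\equiv0$. These are the points that Taghavian (2020) computes from a companion matrix. Put $x_0=X_0=0$ and $X_i=q(jx_i/h)$ for $1\le i\le\alpha$. The $X_i$ are real, since $y(x_i)=0$ and $q(0)$ is real.

Suppose $\alpha\ge1$. For $i=\ell\alpha+r$ with $\ell\ge1$ and $1\le r\le\alpha$, let $g=r$ if $\ell$ is even and $g=\alpha+1-r$ if $\ell$ is odd. Extend the sequences by

$$x_i=(-1)^\ell x_g+2\pi\lceil\ell/2\rceil,\qquad X_i=\big((-1)^\ell x_g/x_i\big)^mX_g. \tag{8}$$

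Finally, put

$$\upsilon_i=(X_i-1)(X_{i+1}-1),\qquad \mu_i=X_{i+1}-X_i,\qquad \varepsilon_i=(-1)^{i+n_0\lfloor i/\alpha\rfloor},$$

$$R=\max_{1\le i\le\alpha}|X_i|^{1/m},\qquad J=2\alpha\lfloor(R+1)/2\rfloor+\alpha.$$

Only $\varepsilon_i$ differs from the original statement, which has $(-1)^i$ in its place.

## 3. Main results

Assumptions 1 and 2 are in force throughout this section. We first bound $\hat M$ for large $|s|$.

**Lemma 1**

If $\operatorname{Re}s\ge0$ and $|s|>\bar\omega$, then $\|\hat M(s)\|_F<1-\rho/2$.

Proof:

Let $d_0,\dots,d_N$ be the entries of $D_0,\dots,D_N$ in a fixed position, and let $[c-r/2,c+r/2]$ be the smallest interval containing them. Since $\sum d_k=0$,

$$\sum d_k^2\le\sum(d_k-c)^2\le(N+1)r^2/4,$$

which is Popoviciu's variance bound. By Cauchy–Schwarz, $\sum|d_k|\le(N+1)r/2$. Hence (3) gives

$$\|\hat M(s)\|_F\le\frac{n_0!(N+1)\|\tilde D\|_F}{4|s|^m}\le\Big(1-\frac\rho2\Big)\frac{\bar\omega^m}{|s|^m}.$$

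The second inequality holds because $\tilde D\ge0$, so the bracket in (5) is at least $\|\tilde D\|_F$. ∎

The next lemma removes both the uncertainty and the matrix structure.

**Lemma 2**

Neither $\Delta$ nor $1-q$ vanishes on the imaginary axis, and $\Delta$ has the same finite number of zeros in $\operatorname{Re}s>0$ as $(1-q)^n$.

Proof:

For $0\le t\le1$ let $M_t=(1-t)qI+tM$. Suppose that $M_t(s)v=v$ for some unit vector $v$ and some $s$ with $\operatorname{Re}s\ge0$. Put $\eta=v^*(M(s)-\hat M(s))v$. Since $|M(s)-\hat M(s)|\le\int_0^{\bar\tau}|A-\hat A|\,d\tau\le\tilde M$,

$$|\eta|\le|v|^T\tilde M|v|=\tfrac12|v|^T(\tilde M+\tilde M^T)|v|\le\rho/4. \tag{9}$$

Multiplying $M_t(s)v=v$ by $v^*$ gives

$$1=(1-t)q+t\,v^*\hat Mv+t\eta. \tag{10}$$

If $|s|>\bar\omega$, this is impossible. Both $|q|$ and $|v^*\hat Mv|$ are at most $\|\hat M\|_F$, so the right side has modulus less than $1$ by Lemma 1 and (9).

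If $s=j\omega$ with $0\le\omega\le\bar\omega$, write (10) as $1-q=t(v^*Bv+\eta)$. Its real and imaginary parts give

$$2|1-\operatorname{Re}q|\le\|B+B^*\|_F+2|\eta|\le\delta_R,\qquad 2|\operatorname{Im}q|\le\|B-B^*\|_F+2|\eta|\le\delta_I,$$

contradicting (6). Complex conjugation excludes $-\bar\omega\le\omega<0$ as well.

Thus the entire functions $\det(I-M_t)$ have no zeros on the imaginary axis, and their zeros in the right half plane satisfy $|s|\le\bar\omega$. Apply the argument principle on the right half disc of radius $\bar\omega+1$. The number of zeros is continuous in $t$, hence constant. At $t=0$ the function is $(1-q)^n$, and at $t=1$ it is $\Delta$. ∎

We next record what the sequences (8) represent.

**Lemma 3**

Let $\alpha\ge1$. The sequence $x_i$ is nondecreasing and unbounded, and:

(a) $X_i=q(jx_i/h)$ for all $i\ge1$;

(b) $|X_i|<1$ for all $i>J$;

(c) there is $\sigma\in\{1,-1\}$ such that $\sigma\varepsilon_iy\ge0$ on $[x_i,x_{i+1}]$ for all $i\ge0$.

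Proof:

The function $y$ is $2\pi$-periodic, and $y(-x)=(-1)^{n_0}y(x)$ because $q(-j\omega)=\overline{q(j\omega)}$. Therefore the block $x_{\ell\alpha+1},\dots,x_{(\ell+1)\alpha}$ lists the zeros of odd order in $[\ell\pi,(\ell+1)\pi]$ in increasing order. This proves the first assertion.

(a) For $i>\alpha$, periodicity gives $P(x_i)=P((-1)^\ell x_g)=((-1)^\ell x_g)^mX_g$, since $X_g$ is real. Divide by $x_i^m$.

(b) If $i>J$, then $\ell\ge2\lfloor(R+1)/2\rfloor+1>R$. Since $x_g\le\pi$ and $x_i\ge\ell\pi$, we get $|X_i|\le(R/\ell)^m<1$.

(c) The sign of $y$ alternates over the intervals $[x_i,x_{i+1}]$ of positive length, and $y$ vanishes on the others. If $n_0$ is even, $y$ is even about each multiple of $\pi$, so none of these points is a zero of odd order. All the intervals then have positive length, and $\varepsilon_i=(-1)^i$ as required.

If $n_0$ is odd, $y$ is odd about each multiple of $\pi$, so $x_1=0$ and $x_\alpha=\pi$. The interval $[x_i,x_{i+1}]$ is then a single point exactly when $\alpha$ divides $i$. For any other $i$, it is preceded by $i-\lfloor i/\alpha\rfloor-1$ intervals of positive length, which gives the sign $\varepsilon_i$ up to a fixed factor. ∎

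**Theorem 1**

Let Assumptions 1 and 2 hold, and let $\operatorname{tr}\hat M(0)<n$. For every kernel in (1), equation (2) has no root on the imaginary axis and has exactly

$$\zeta=n\Bigg|\sum_{0\le i\le J,\ \upsilon_i<0}\varepsilon_i\operatorname{sgn}(\mu_i)\Bigg| \tag{11}$$

roots in the open right half plane, where $\zeta=0$ if $\alpha=0$. For even $n_0$, (11) is the formula of Theorem 3 in Taghavian (2020).

Proof:

By Lemma 2, it suffices to find the number $Z$ of zeros of $1-q$ in $\operatorname{Re}s>0$. The curve $w(x)=1-q(jx/h)$ avoids $0$; let $\theta(x)$ be a continuous argument of it. By (3), $q(s)\to0$ uniformly as $|s|\to\infty$ in $\operatorname{Re}s\ge0$. Since $w(-x)=\overline{w(x)}$, the argument principle on large half discs gives

$$\pi Z=\theta(0)-\theta(\infty).$$

Note that $\operatorname{Im}w=-y/x^m$ for $x>0$. If $\alpha=0$, then for $x\ge0$ the curve runs from $w(0)>0$ to $w(\infty)=1$ within the closed upper or lower half plane. Hence $Z=0$.

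Let $\alpha\ge1$, and put $\chi_i=1$ if $X_i>1$ and $\chi_i=0$ otherwise. The real number $w(x_i)$ is negative exactly when $\chi_i=1$. This follows from Lemma 3(a) for $i\ge1$, and from $q(0)<1$ for $i=0$.

By Lemma 3(c), on $[x_i,x_{i+1}]$ the curve stays in the half plane $\sigma\varepsilon_i\operatorname{Im}w\le0$. Away from the origin, this half plane has a continuous argument equal to $0$ on the positive axis and $-\sigma\varepsilon_i\pi$ on the negative axis. Consequently

$$\theta(x_i)-\theta(x_{i+1})=\pi\sigma\varepsilon_i(\chi_{i+1}-\chi_i).$$

No $X_i$ equals $1$, so $\chi_{i+1}-\chi_i$ is $\operatorname{sgn}(\mu_i)$ if $\upsilon_i<0$ and is zero otherwise. By Lemma 3(b), it is zero for $i>J$. Summing over $i$ and using $Z\ge0$ gives $nZ=\zeta$. ∎

**Remark 1**

The kernel enters the proof only through (9), and $|\eta|\le\rho/2$ suffices in both cases of Lemma 2. With the same hypotheses and constants, Theorem 1 therefore holds for every real kernel with $\int_0^{\bar\tau}|A-\hat A|\,d\tau\le2\tilde M$. In particular, the uncertainty interval may be doubled about its midpoint.

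## 4. Algorithm

The results give the following test.

1. Check Assumptions 1 and 2. If either fails, the test does not apply.
2. If $\operatorname{tr}\hat M(0)>n$, the system is unstable. Indeed, $1-q$ is negative at $0$ and tends to $1$ along the positive real axis, so it has a positive zero and Lemma 2 applies. The same lemma excludes $\operatorname{tr}\hat M(0)=n$.
3. Otherwise find $x_1,\dots,x_\alpha$. If $\alpha=0$, the system is robustly stable.
4. If $\alpha\ge1$, compute $X_1,\dots,X_{J+1}$, using (8) for $i>\alpha$, and evaluate (11). Every kernel in (1) gives a stable system if $\zeta=0$, and an unstable one if $\zeta>0$.

## 5. Numerical evaluations

The first example shows that the sign correction is necessary. The second shows that Assumption 1 cannot be omitted.

**Example 1**

Take $n=1$, $n_0=1$, $h=1/2$, $N=2$, $\bar B_0=\underline B_0=-30$ and $\bar B_1=\underline B_1=30$. This is Example 3 of Taghavian (2020), where the system is reported to be stable. Assumption 1 holds, and

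$$q(s)=-30\,\frac{(1-e^{-s/2})^2}{s^2},\qquad y(x)=15\sin x\,(1-\cos x).$$

On the nonnegative imaginary axis, the real values of $q$ are $q(0)=-7.5$, $0$, and $30/(k\pi)^2$ with $k$ odd. None equals $1$. Since $\rho=\delta_R=\delta_I=0$, Assumption 2 holds, and so does the trace condition. We have $\alpha=2$, $J=6$ and the following values.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $x_i$ | $0$ | $0$ | $\pi$ | $\pi$ | $2\pi$ | $2\pi$ | $3\pi$ | $3\pi$ |
| $X_i$ | $0$ | $-7.5$ | $3.04$ | $3.04$ | $0$ | $0$ | $0.34$ | $0.34$ |

**Table 1:** The sequences of Example 1, with $X_i$ rounded.

Only $i=1$ and $i=3$ contribute, with $\mu_1>0$ and $\mu_3<0$. The original signs $(-1)^i$ give $|-1+1|=0$, whereas (11) gives $|-1-1|=2$.

Instability can be confirmed independently of Theorem 1. Let $c=\sqrt{7.5}$. If $z=a+jb\ne0$ satisfies $z=jc(1-e^{-z})$, then $s=2z$ is a characteristic root. The equation for $z$ reads

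$$ae^a=-c\sin b,\qquad b-c(1-e^{-a}\cos b)=0.$$

For $b\in[\pi,3\pi/2]$, the first equation defines a continuous function $a(b)\ge0$ that is positive for $b>\pi$. The left side of the second then runs from $\pi-2c<0$ to $3\pi/2-c>0$. Hence there is a root with positive real part. Numerically, the two unstable roots are $s\approx1.52\pm7.55j$.

**Example 2**

Take $n=N=h=1$, $n_0=2$ and $A(\tau)=-c\tau^2$ on $[0,1]$, with $c>0$ and no uncertainty. Assumption 1 fails. The imaginary part of the right side of (7) is a multiple of $1-\cos x$, so $\alpha=0$ and the formula would predict stability.

Define $\hat M$ by the integral in (3). Then $\Delta=1-\hat M=1+cG$, where

$$G(s)=\frac{2-(s^2+2s+2)e^{-s}}{s^3}.$$

The trace condition holds because $\hat M(0)=-c/3$. The function $G(j\omega)$ is real for only countably many $\omega$, so Assumption 2 holds for all but countably many $c$.

By Hadamard's factorization theorem, $2e^s=s^2+2s+2$ has infinitely many solutions. Those of large modulus lie in $\operatorname{Re}s>0$, since $|e^s|\le1$ elsewhere. Thus $G$ has a zero in the open right half plane, and by Hurwitz's theorem so does $G+1/c$ for all large $c$. The system is then unstable.

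## 6. Conclusion

For a midpoint spline supported on the delay interval, the exclusion condition (6) allows the characteristic function to be deformed to $(1-q)^n$ without a root crossing the imaginary axis. When also $\operatorname{tr}\hat M(0)<n$, adding the half turns of the scalar function $1-q$ gives the finite count (11). This proves the formula of Taghavian (2020) for even spline degree and corrects it for odd degree.
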